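\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RO}{\mathbf{RO}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\wid}{wid}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{Instance-Optimal Stability of Decisions in\\ Robust Linear Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much an $\epsilon$-optimal decision of a given robust linear problem must move when its uncertainty set is perturbed in the Hausdorff distance. The constraint data range over one compact convex set, which may be perturbed to any nearby such set, and we assume the strong Slater condition and a non-empty bounded optimal solution set. For every such problem in $\R^n$ and all small $\epsilon$, the best Euclidean Lipschitz constant of a decision rule, on the smallest scale at which the decision has to change, is the Gaussian width of the $\epsilon$-optimal solution set divided by the largest constraint slack in that set. This holds up to a factor $O(\log^2 n)$ and a factor depending only on a bound for the norms of the solutions. One rule, the Steiner point of the $\epsilon$-optimal solution set, attains the bound for all problems at once, and the lower bound applies even to rules tailored to the problem. When the feasible set is bounded and the cost vector is Gaussian, the logarithm disappears in mean square as $\epsilon\to0$. The resulting rate is $\epsilon^{-1/2}$ for every uncertainty set, with a coefficient governed by the mean width of the feasible set.
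\end{abstract}

\section{Introduction}

The uncertainty set of a Robust Optimization (RO) problem is usually an estimate. In applications such as adaptive radiation therapy it is revised repeatedly, and the problem is solved again after each revision (\citet{chanmisic}). It is then important to know how far the decision has to move when the uncertainty set does.

Two kinds of stability should be separated here. The stability of a \emph{solution set} is a property of the problem. The stability of a \emph{decision} also depends on the rule that picks one point from that set. A set can move while a well-chosen point in it stays fixed. On the other hand, a set can move slowly in every direction in which it is perturbed, and still admit no single rule that is slow for all of these perturbations. This paper is about decisions.

Solution sets are well understood. Building on results for Linear Semi-Infinite Optimization (\citet{canovas}) and on the estimates of \citet{attouch}, \citet{chanmar} proved that the optimal value and the $\epsilon$-optimal solution set of a robust linear problem are Lipschitz in the Hausdorff distance between uncertainty sets. Their constant for the $\epsilon$-optimal solution set is of order $1/\epsilon$. \citet{beer} later computed the Lipschitz modulus of the feasible set in the same metric. The device of Chan and Mar is a matching of the constraints of \emph{two} problems. It does not produce a rule that serves a whole neighborhood of problems, and it gives no lower bound for such rules.

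The classical way to select a point from a convex set is the Steiner point. Its Lipschitz constant on compact convex subsets of $\R^n$ is of order $\sqrt n$, and no selection does better in the worst case over all such sets (\citet{vitale,przeslawski}). Together with the result of Chan and Mar, it gives a rule with constant of order $\sqrt n/\epsilon$. The Steiner point has also been applied to approximate subdifferentials (\citet{lauga}), and its movement along nested sets is controlled by Gaussian width (\citet{bubeck,loginov}). Lipschitz approximation algorithms have been designed for particular combinatorial problems and their linear relaxations (\citet{kumabe,liu}). These results do not say what the best rule can achieve near a \emph{given} robust problem.

We answer that question. The benchmark is the best rule that knows the nominal uncertainty set and only has to work near it, in the spirit of the local minimax complexity of \citet{chatterjee} and the instance optimality of \citet{asi}. We assume throughout that the constraint data $(a,b)$ range over one compact convex set $U$, that the strong Slater condition holds, and that the optimal solution set is non-empty and bounded. Let $Z_\epsilon$ be the $\epsilon$-optimal solution set, $W(Z_\epsilon)$ its root-mean-square Gaussian width, and $\sigma_\epsilon$ the largest worst-case constraint slack of a point of $Z_\epsilon$. Let $L_\epsilon(U)$ be the smallest Euclidean Lipschitz constant of an $\epsilon$-optimal rule on the Hausdorff ball of radius $\kappa\sigma_\epsilon$ around $U$, where $\kappa$ is a large absolute constant. Write $R=\sqrt{1+r^2}$, where $r$ bounds the norms of the solutions, and let $C$ denote absolute constants. Our contributions are the following.

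\begin{enumerate}
\item \textbf{The best Lipschitz constant at every problem}. For every $U$ as above and all sufficiently small $\epsilon$,
\[
\frac{1}{C\log^2 n}\,\frac{W(Z_\epsilon)}{\sigma_\epsilon}\;\le\; L_\epsilon(U)\;\le\; CR^2\,\frac{W(Z_\epsilon)}{\sigma_\epsilon}.
\]
The upper bound is attained by the Steiner point of the $\epsilon$-optimal solution set, which uses no knowledge of $U$. It is elementary. The main work is the lower bound, which needs no smoothness, symmetry or polyhedrality of $U$ (Theorem~\ref{thm:main}).

\item \textbf{No logarithmic loss at curved problems}. Suppose that the feasible set is bounded, and that the optimal value is twice differentiable in the cost vector at $c$, with Hessian $-H\neq0$. Then for small $\epsilon$ the product $\sigma_\epsilon L_\epsilon(U)$ lies between $\sqrt{\epsilon\tr H}$ and $CR^2\sqrt{\epsilon \tr H}$ (Theorem~\ref{thm:curved}).

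\item \textbf{A mean-square law for every uncertainty set}. Suppose that the feasible set $F$ is bounded and the cost vector is standard Gaussian. As $\epsilon\to0$, the mean square of $\sigma_\epsilon L_\epsilon(U)$ is at least $\epsilon\,w(F)/C$, where $w(F)$ is the Gaussian mean width. The pointwise modulus of the Steiner rule matches this up to a factor $CR^2$ (Theorem~\ref{thm:mean}). Since $\sigma_\epsilon$ is of order $\epsilon$, the mean-square rate is $\epsilon^{-1/2}$, for polyhedral and curved uncertainty sets alike.
\end{enumerate}

Section~\ref{sec:prelim} fixes notation and states the known theorems that we use. Section~\ref{sec:upper} bounds the Lipschitz constant of the Steiner rule. Section~\ref{sec:transform} transforms convex functions into perturbations of a given uncertainty set, and Section~\ref{sec:lower} uses this transformation to prove the lower bound. Section~\ref{sec:typical} treats curved problems and random costs.

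\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We assume $n\ge2$. We write $\|\cdot\|$ for the Euclidean norm, $B$ for its closed unit ball, $d_H$ for the Hausdorff distance, and $P_E$ for the orthogonal projection onto a subspace $E$. The letter $C$ denotes positive absolute constants that may change from line to line, and $\xi$ is a standard Gaussian vector in $\R^n$. For a non-empty compact convex set $A\subseteq\R^n$, let
\[
h_A(y):=\max_{x\in A}\ip yx,\qquad \wid_A(y):=h_A(y)+h_A(-y),
\]
\[
w(A):=\E h_A(\xi),\qquad W(A):=\big(\E \wid_A(\xi)^2\big)^{1/2}.
\]
The Gaussian moments of a seminorm are equivalent, so $2w(A)\le W(A)\le Cw(A)$. The \emph{Steiner point} of $A$ is $\st(A):=\E[\xi\,h_A(\xi)]=\E\nabla h_A(\xi)$, which lies in $A$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:steiner}
\|\st(A)-\st(A')\|\le\big(\E(h_A(\xi)-h_{A'}(\xi))^2\big)^{1/2}.
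\end{equation}

\subsection{Robust Optimization}

Fix a cost vector $c\neq0$. For a non-empty compact convex set $U\subseteq\R^{n+1}$, the problem $\RO(U)$ is
\begin{equation}\label{eq:RO}
\inf_{x\in\R^n}\ \ip cx\qquad\text{subject to}\qquad \ip ax\ge b,\quad\forall (a,b)\in U.
\end{equation}
Its worst-case violation is the convex function $g_U(x):=\max_{(a,b)\in U}(b-\ip ax)$, and
\begin{equation}\label{eq:gH}
|g_U(x)-g_V(x)|\le\sqrt{1+\|x\|^2}\;d_H(U,V).
\end{equation}
We write $F(U):=\{g_U\le0\}$ for the feasible set, $\nu(U)$ for the optimal value, and
\[
Z_\epsilon(U):=\{x\in F(U):\ip cx\le\nu(U)+\epsilon\}.
\]
A number $\rho>0$ is a \emph{strong Slater constant} if $g_U(x)\le-\rho$ for some $x$. We call $U$ \emph{regular} if it has a strong Slater constant and $\RO(U)$ has a non-empty bounded optimal solution set. In that case every set $\{x: g_U(x)\le s,\ \ip cx\le t\}$ is compact, since the non-empty ones share a recession cone. The \emph{margin} of a regular $U$ at accuracy $\epsilon>0$ is
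\[
\sigma_\epsilon(U):=\max_{x\in Z_\epsilon(U)}\big(-g_U(x)\big)>0 .
\]
When $U$ is fixed we omit it from the notation, let $x^*$ be an optimal solution, and write $\gamma(x):=\ip cx-\nu(U)$.

\begin{lemma}[Properties of the margin]\label{lem:margin}
Let $U$ be regular and $\epsilon>0$.
\begin{enumerate}
\item For $\lambda\ge1$, we have $Z_{\lambda\epsilon}-x^*\subseteq\lambda(Z_\epsilon-x^*)$ and $\sigma_{\lambda\epsilon}\le\lambda\sigma_\epsilon$.
\item If $g_U(x)\ge0$ or $g_U(x)<-\sigma_\epsilon$, then $\gamma(x)\ge-(\epsilon/\sigma_\epsilon)\,g_U(x)$.
\item With $a_{\max}:=\max_{(a,b)\in U}\|a\|$, we have $\sigma_\epsilon\le\epsilon\,a_{\max}/\|c\|$. In particular, $\sigma_\epsilon/\epsilon$ has a finite positive limit as $\epsilon\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 follows by contracting towards $x^*$ with ratio $1/\lambda$.

For part 2, let $x_1\in Z_\epsilon$ attain the margin. If $u:=g_U(x)\ge0$, then $(\sigma_\epsilon x+ux_1)/(\sigma_\epsilon+u)$ is feasible, so $\sigma_\epsilon\gamma(x)+u\epsilon\ge0$. If $g_U(x)<-\sigma_\epsilon$, then $\gamma(x)>\epsilon$, and part 1 gives $-g_U(x)\le\sigma_{\gamma(x)}\le\gamma(x)\sigma_\epsilon/\epsilon$.

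For part 3, the ball of radius $\sigma_\epsilon/a_{\max}$ around $x_1$ is feasible, so $\|c\|\sigma_\epsilon/a_{\max}\le\gamma(x_1)\le\epsilon$. The ratio $\sigma_\epsilon/\epsilon$ is non-increasing in $\epsilon$ by part 1.
\end{proof}

\subsection{Decision Rules}

Throughout, $\kappa:=10^9$. We make no attempt to optimize this constant.

\begin{definition}[Rules and their Lipschitz constants]\label{def:rule}
An \emph{$\epsilon$-optimal rule} on a family of regular uncertainty sets is a map $s$ with $s(V)\in Z_\epsilon(V)$ for every $V$ in the family. For regular $U$, let $\mathcal N_\epsilon(U)$ be the family of regular $V$ with $d_H(U,V)\le\kappa\sigma_\epsilon(U)$, and define
\[
L_\epsilon(U):=\inf_{s}\ \sup_{V\ne V'\in\mathcal N_\epsilon(U)}\frac{\|s(V)-s(V')\|}{d_H(V,V')},
\]
where the infimum is over all $\epsilon$-optimal rules on $\mathcal N_\epsilon(U)$. The \emph{Steiner rule} is $s_\epsilon(V):=\st(Z_\epsilon(V))$, and its pointwise modulus is
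\[
\lip s_\epsilon(U):=\limsup_{V\to U}\frac{\|s_\epsilon(V)-s_\epsilon(U)\|}{d_H(U,V)} .
\]
\end{definition}

The rules that compete in $L_\epsilon(U)$ may depend on $U$, and they need not be computable. The radius is the natural one: Lemma~\ref{lem:sandwich} below shows that a constant rule is $\epsilon$-optimal on a ball whose radius is a smaller multiple of $\sigma_\epsilon$.

\begin{remark}[Several constraints]
A problem with constraint-wise uncertainty sets $U_\alpha$ whose union is bounded has the form \eqref{eq:RO}, with $U$ the closed convex hull of the union. Moreover $d_H(U,V)\le\sup_\alpha d_H(U_\alpha,V_\alpha)$. Our upper bounds therefore apply to the constraint-wise metric of \citet{chanmar}. Our lower bounds use general convex perturbations of $U$. We do not claim them when only constraint-wise or parametric perturbations are allowed.
\end{remark}

\subsection{Important Theorems}

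\begin{theorem}[\citet{rogers}]\label{thm:RS}
Every compact convex $A\subseteq\R^k$ satisfies $\vol_k(A-A)\le4^k\vol_k(A)$.
\end{theorem}

\begin{theorem}[\citet{milmanpisier}; see Theorem 1.5 and (2.8) in \citet{emilman}]\label{thm:MP}
Every origin-symmetric compact convex $A\subseteq\R^n$ satisfies
\[
w(A)\le C\sum_{k=1}^n\log(1+k)\max_{\dim E=k}\vol_k(P_EA)^{1/k}.
\]
\end{theorem}

The cited statement concerns bodies with interior points, and the general case follows by continuity.

\begin{theorem}[Alexandrov's theorem, see \citet{evans}; rank-one theorem of \citet{alberti}]\label{thm:AA}
Let $\psi$ be a convex function on $\R^n$. At almost every $c$, it has a second-order Taylor expansion with a Hessian $H(c)$. Its distributional Hessian is the measure
\[
H(c)\,dc+e(c)e(c)^{\top}\,dm(c),
\]
where $m\ge0$ is a singular Radon measure and $e(\cdot)$ is a Borel field of unit vectors. For $n\ge2$, the measure $m$ has no atoms.
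\end{theorem}

\section{Lipschitz continuity of the Steiner rule}\label{sec:upper}

A small perturbation of $U$ changes $Z_\epsilon$ by a small fraction of its own width in each direction. This is what allows the Steiner point to adapt to the problem.

\begin{lemma}[Relative stability of the $\epsilon$-optimal solution set]\label{lem:sandwich}
Let $U$ be regular, $Z_\epsilon\subseteq rB$ and $R:=\sqrt{1+r^2}$. There is a point $z_0\in Z_\epsilon$ with the following property. If $\alpha:=6R\,d_H(U,V)/\sigma_\epsilon<1$, then $V$ is regular and
\begin{equation}\label{eq:sandwich}
(1-\alpha)Z_\epsilon+\alpha z_0\ \subseteq\ Z_\epsilon(V)\ \subseteq\ (1+\alpha)Z_\epsilon-\alpha z_0 .
\end{equation}
Consequently, $z_0\in Z_\epsilon(V)$ and
\begin{equation}\label{eq:pointwise}
\|s_\epsilon(V)-s_\epsilon(U)\|\le6R\,\frac{W(Z_\epsilon)}{\sigma_\epsilon}\,d_H(U,V).
\end{equation}
\end{lemma}

\begin{proof}
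Let $x_1\in Z_\epsilon$ attain the margin and put $z_0:=(x^*+x_1)/2$. Then $g_U(z_0)\le-\sigma_\epsilon/2$ and $\gamma(z_0)\le\epsilon/2$. By \eqref{eq:gH}, $|g_U-g_V|\le\alpha\sigma_\epsilon/2$ on $3rB$. In particular $g_V(x_1)<0$, and $(1-\alpha)Z_\epsilon+\alpha z_0\subseteq F(V)$.

\begin{enumerate}
\item \emph{The right inclusion.} Let $T:=\{x\in F(V):\gamma(x)\le\epsilon+\alpha\epsilon/2\}$. It contains the point $(1-\alpha)x^*+\alpha z_0$, at which $\gamma\le\alpha\epsilon/2$. For $x\in T\cap3rB$, convexity gives $(x+\alpha z_0)/(1+\alpha)\in Z_\epsilon$. Hence $T\cap3rB\subseteq(1+\alpha)Z_\epsilon-\alpha z_0$, which lies in the interior of $3rB$. Since $T$ is convex and meets $3rB$, it follows that $T\subseteq(1+\alpha)Z_\epsilon-\alpha z_0$. Thus $V$ is regular, $\nu(V)\le\nu(U)+\alpha\epsilon/2$, and $Z_\epsilon(V)\subseteq T$.

\item \emph{The left inclusion.} An optimal solution of $\RO(V)$ satisfies $g_U\le\alpha\sigma_\epsilon/2$. By Lemma~\ref{lem:margin}, $\nu(V)\ge\nu(U)-\alpha\epsilon/2$. The points of $(1-\alpha)Z_\epsilon+\alpha z_0$ lie in $F(V)$ and have $\gamma\le\epsilon-\alpha\epsilon/2$, so they lie in $Z_\epsilon(V)$.

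\item \emph{The Steiner points.} By \eqref{eq:sandwich}, $|h_{Z_\epsilon(V)}-h_{Z_\epsilon}|\le\alpha\wid_{Z_\epsilon}$. Now apply \eqref{eq:steiner}.\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}[The Steiner rule on a neighborhood]\label{thm:upper}
Let $U$ be regular, with its optimal solution set in the interior of $rB$, and let $R:=\sqrt{1+r^2}$. For all sufficiently small $\epsilon$, the rule $s_\epsilon$ is Lipschitz on $\mathcal N_\epsilon(U)$ with constant $CR^2\,W(Z_\epsilon)/\sigma_\epsilon$.
\end{theorem}

\begin{proof}
Put $\tau:=R\kappa\sigma_\epsilon$, $M:=4R\kappa$ and $X:=\{g_U\le\tau,\ \gamma\le(M+1)\epsilon\}$. As $\epsilon\to0$, the compact sets $X$ shrink to the optimal solution set. For small $\epsilon$, then, $X$ lies in the interior of $rB$. Also $\sigma_{M\epsilon}\ge M\sigma_\epsilon/2=2\tau$ for small $\epsilon$, by part 3 of Lemma~\ref{lem:margin}. Choose $x_1\in Z_{M\epsilon}$ with $g_U(x_1)\le-2\tau$. Let $V$ be any compact convex set with $d_H(U,V)\le\kappa\sigma_\epsilon$, so that $|g_U-g_V|\le\tau$ on $rB$.

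\begin{enumerate}
\item \emph{Bound the width of $Z_\epsilon(V)$.} The convex set $\{g_V\le0,\ \gamma\le(M+1)\epsilon\}$ contains $x_1$, and its intersection with $rB$ lies in $X$. It is therefore contained in $X$. So $V$ is regular and $Z_\epsilon(V)\subseteq X$. Taking midpoints with $x_1$ shows that $X\subseteq2Z_{(M+1)\epsilon}-x_1$. By Lemma~\ref{lem:margin}, $W(Z_\epsilon(V))\le2(M+1)W(Z_\epsilon)$.

\item \emph{Bound the margin of $V$.} Part 2 of Lemma~\ref{lem:margin} gives $\nu(V)\ge\nu(U)-R\kappa\epsilon$. Hence $x_1\in Z_{5R\kappa\epsilon}(V)$, and $g_V(x_1)\le-\tau$. Part 1 gives $\sigma_\epsilon(V)\ge\sigma_\epsilon/5$.

\item \emph{Integrate.} By \eqref{eq:pointwise}, $\lip s_\epsilon(V)\le CR^2W(Z_\epsilon)/\sigma_\epsilon$ for every such $V$. For $V,V'\in\mathcal N_\epsilon(U)$, the path $t\mapsto(1-t)V+tV'$ stays in $\mathcal N_\epsilon(U)$ and has speed $d_H(V,V')$. The pointwise bound along this path gives the claim.\qedhere
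\end{enumerate}
\end{proof}

\section{Transforming convex functions into uncertainty sets}\label{sec:transform}

For a lower bound we need many problems close to $U$ whose approximate solutions we can control. Adding arbitrary cuts would move the uncertainty set too far. Instead we tighten every constraint of $U$ as much as a prescribed convex function allows.

In this section and the next, $U$ is regular with strong Slater constant $\rho$, and $\kappa\sigma_\epsilon<\rho$. We abbreviate
\[
\sigma:=\sigma_\epsilon,\quad \delta:=\kappa\sigma,\quad \eta:=\kappa\epsilon/2,\quad Z:=Z_\eta,\quad S:=\{x\in F(U):\gamma(x)=\eta\}.
\]
By Lemma~\ref{lem:margin}, a point with $g_U\le-\rho$ has $\gamma>2\eta$. Hence $\gamma$ takes every value in $[0,2\eta]$ on $F(U)$.

Let $Q\subseteq Z$ be a non-empty compact convex set on which $\gamma$ is constant. Let $G:Q\to[0,\infty)$ be continuous and convex, with $\min G=0$. With $e_{n+1}$ the last coordinate vector of $\R^{n+1}$, define
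\[
V_G:=\big\{(a,b)\in U+[0,\delta]\,e_{n+1}\ :\ b-\ip aq\le\sigma G(q),\ \ \forall q\in Q\big\}.
\]

\begin{theorem}[Transformation theorem]\label{thm:transform}
The sets $V_G$ have the following properties.
\begin{enumerate}
\item $U\subseteq V_G\subseteq U+[0,\delta]e_{n+1}$, and $V_G\in\mathcal N_\epsilon(U)$.
\item If $G$ and $G'$ have the same domain $Q$, then $d_H(V_G,V_{G'})\le\sigma\max_Q|G-G'|$.
\item For every $x\in Z_\epsilon(V_G)$ there is a $q\in Q$ with
\[
G(q)\le8\qquad\text{and}\qquad x-q\in\frac{12}{\kappa}(Z-Z).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}
\item \emph{Prove part 1.} The set $V_G$ is compact and convex. It contains $U$, because $g_U\le0\le G$ on $Q$. We have $g_{V_G}\le g_U+\delta$ and $\delta<\rho$, so the strong Slater condition holds. Since $F(V_G)\subseteq F(U)$, the optimal solution set is non-empty and bounded.

\item \emph{Prove part 2.} Let $(a,b)\in V_G$, and choose $(a,b')\in U$ with $b'\le b\le b'+\delta$. With $\Delta:=\sigma\max_Q|G-G'|$, the point $(a,\max\{b',b-\Delta\})$ lies in $V_{G'}$. It is within $\Delta$ of $(a,b)$. The other direction is symmetric.

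\item \emph{Compare $g_{V_G}$ with a convex envelope.} Define
\[
\varphi(x):=\inf\big\{(1-\lambda)\sigma G(q)+\lambda(g_U(z)+\delta)\ :\ x=(1-\lambda)q+\lambda z,\ \lambda\in[0,1],\ q\in Q,\ z\in\R^n\big\}.
\]
This function is convex and lies between $g_U$ and $g_U+\delta$. It is therefore finite, and it is the supremum of its affine minorants.

Let $b-\ip a\cdot$ be one of them. It is at most $g_U+\delta$. By the minimax theorem,
\[
\inf_x\big(g_U(x)+\ip ax\big)=\max\{b':(a,b')\in U\},
\]
so some $(a,b')\in U$ has $b\le b'+\delta$. The minorant is also at most $\sigma G$ on $Q$. If $b\ge b'$, then $(a,b)\in V_G$. Otherwise the minorant is dominated by the one given by $(a,b')\in V_G$. Hence $\varphi\le g_{V_G}$.

\item \emph{Reduce part 3 to strictly feasible points.} Let $\gamma_Q\le\eta$ be the value of $\gamma$ on $Q$. A zero of $G$ is feasible for $\RO(V_G)$, so $\gamma\le\gamma_Q+\epsilon$ on $Z_\epsilon(V_G)$. Each point of $Z_\epsilon(V_G)$ is thus a limit of points $x$ with $g_{V_G}(x)<0$ and $\gamma(x)\le\gamma_Q+2\epsilon$. The conclusion of part 3 describes a compact set, so it suffices to prove it for these $x$.

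\item \emph{Decompose $x$.} By Step 3 we can write $x=(1-\lambda)q+\lambda z$ with
\[
(1-\lambda)\sigma G(q)+\lambda\big(g_U(z)+\kappa\sigma\big)<0 .
\]
Then $\lambda>0$ and $g_U(z)<-\kappa\sigma$. Part 2 of Lemma~\ref{lem:margin} gives
\[
\lambda\gamma(z)>\lambda\kappa\epsilon+(1-\lambda)\epsilon\,G(q).
\]
In particular $\gamma(z)>2\eta\ge2\gamma_Q$, and so
\[
2\epsilon\ge\gamma(x)-\gamma_Q=\lambda(\gamma(z)-\gamma_Q)\ge\lambda\gamma(z)/2.
\]
The last two displays yield $\lambda\le4/\kappa$ and $G(q)\le8$. Finally, $z':=x^*+(\eta/\gamma(z))(z-x^*)$ lies in $Z$, and
\[
x-q=\frac{\lambda\gamma(z)}{\eta}(z'-x^*)+\lambda(x^*-q)\in\Big(\frac8\kappa+\frac4\kappa\Big)(Z-Z).\qedhere
\]
\end{enumerate}
\end{proof}

\section{Lower bound at every uncertainty set}\label{sec:lower}

Fix an $\epsilon$-optimal rule $s$ on $\mathcal N_\epsilon(U)$ with finite Lipschitz constant $L$, and put $D:=\diam Z$. We first compare two problems, and then a $k$-parameter family of them.

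\begin{lemma}[Diameter bound]\label{lem:diam}
We have $D\le2\kappa\,\sigma L$.
\end{lemma}

\begin{proof}
Choose $q,q'\in Z$ at distance $D$. Apply Theorem~\ref{thm:transform} to the zero functions on $\{q\}$ and on $\{q'\}$. By part 1, the two uncertainty sets are within $\delta$ of each other. By part 3, their decisions are at least $D-24D/\kappa\ge D/2$ apart.
\end{proof}

\begin{lemma}[One level set controls $Z$]\label{lem:slice}
There is a vector $v$ with $\|v\|\le D$ and $Z-Z\subseteq2(S-S)+[-v,v]$.
\end{lemma}

\begin{proof}
Choose $x_2\in F(U)$ with $\gamma(x_2)=2\eta$. Put $q_0:=(x^*+x_2)/2\in S$ and $v:=q_0-x^*$. For $x\in Z$ there is an $\alpha\in[0,1/2]$ with $q:=(1-\alpha)x+\alpha x_2\in S$. Then
\[
x-q_0=\frac{q-q_0}{1-\alpha}-\frac{\alpha}{1-\alpha}\,v\ \in\ 2(S-q_0)+[-v,0].\qedhere
\]
\end{proof}

Define
\[
\Phi:=\max_{1\le k\le n}\ \max_{\dim E=k}\ k\,\vol_k(P_ES)^{1/k}.
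\]
The difficulty in bounding $\Phi$ is the error term in Theorem~\ref{thm:transform}. A rule may miss its target by a fixed fraction of $Z-Z$, and this set can be far larger, in some directions, than the part of $S$ that carries its volume. We handle this by measuring errors in a norm built from $Z-Z$, and by drawing the target from a distribution adapted to that norm.

\begin{lemma}[Volume bound]\label{lem:volume}
We have $\Phi\le C\sigma L$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:diam} we may assume $\Phi\ge D>0$. Let $k$ and $E$ attain the maximum. Identify $E$ with $\R^k$ by an orthonormal basis, and write $P:=P_E$ and $\vol_k(PS)=t^k$, so that $\Phi=kt$. With $B_1$ the unit ball of $\ell_1^k$, define
\[
K:=P(Z-Z)+kt\,B_1,\qquad d(y):=\min_{q\in S}\|Pq-y\|_K,
\]
where $\|\cdot\|_K$ is the norm with unit ball $K$. The proof has five steps.

\begin{enumerate}
\item \emph{Show that $\vol_k(K)\le(384e)^k\,t^k$.} There are at most $2^k\binom{2k}{k}\le8^k$ integer vectors of $\ell_1$-norm at most $k$. Rounding towards zero thus covers $ktB_1$ by $8^k$ translates of $[-t,t]^k$. Since $\|v\|\le D\le kt$, the segment $[-Pv,Pv]$ is covered by $2k+1\le3^k$ such translates. By Lemma~\ref{lem:slice}, $K$ is covered by $24^k$ translates of $A+[-2t,2t]^k$, where $A:=2P(S-S)$.

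Adding the edges of the cube one at a time gives
\[
\vol_k\big(A+[-2t,2t]^k\big)=\sum_{J\subseteq\{1,\dots,k\}}(4t)^{k-|J|}\vol_{|J|}(P_JA),
\]
where $P_J$ is the coordinate projection and $\vol_0:=1$. For $|J|=j\ge1$, Theorem~\ref{thm:RS} and the maximality of $kt$ give
\[
\vol_j(P_JA)\le8^j(kt/j)^j\le e^k(8t)^j.
\]
The sum is therefore at most $(16e)^kt^k$.

\item \emph{Choose the distribution of the target.} For $\beta>0$, let $I(\beta):=\int_{\R^k}e^{-\beta d(y)}dy$, and let $\E_\beta$ denote expectation under the density $e^{-\beta d}/I(\beta)$. Since $d=0$ on $PS$, we have $I(\beta)\ge t^k$. For $y_0\in PS$ we have $PS\subseteq y_0+K$, so $d(y)\ge\|y-y_0\|_K-1$. Hence
\[
I(k)\le e^k\,k!\,k^{-k}\vol_k(K)\le(384e^2)^kt^k\le e^{8k}t^k .
\]
Because $(\log I)'(\beta)=-\E_\beta d$, it follows that $\int_k^{e^{16}k}\E_\beta d\;d\beta\le8k$. So there is a $\beta$ with
\begin{equation}\label{eq:beta}
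k\le\beta\le e^{16}k\qquad\text{and}\qquad\beta\,\E_\beta d\le k/2 .
\end{equation}

\item \emph{Define a problem for each target.} Let $\omega:=e^{-16}/8$, and note that $12/\kappa\le\omega$. For $y\in\R^k$ put
\[
G_y(q):=\frac8\omega\big(\|Pq-y\|_K-d(y)\big)\quad(q\in S),\qquad T(y):=P\,s(V_{G_y}).
\]
Each $G_y$ is continuous and convex, with minimum zero. Part 3 of Theorem~\ref{thm:transform} gives
\begin{equation}\label{eq:track}
\|T(y)-y\|_K\le d(y)+2\omega .
\end{equation}

\item \emph{Stability bounds the divergence of $T$ from above.} Since $ktB_1\subseteq K$,
\[
\max_S|G_y-G_{y'}|\le\frac{16}{\omega}\|y-y'\|_K\le\frac{16}{\omega kt}\|y-y'\|_1.
\]
By part 2 of Theorem~\ref{thm:transform}, $T$ is Lipschitz and $|\partial_jT_j|\le16\sigma L/(\omega kt)$ almost everywhere. Thus $\dv T\le16\sigma L/(\omega t)$ almost everywhere.

\item \emph{Accuracy bounds the divergence of $T$ from below.} The field $T(y)-y$ is Lipschitz, and the density is Lipschitz with exponential decay, so we may integrate by parts. The function $d$ is $1$-Lipschitz for $\|\cdot\|_K$. Using \eqref{eq:beta} and \eqref{eq:track},
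\[
\E_\beta\dv T=k+\beta\,\E_\beta\ip{\nabla d(y)}{T(y)-y}\ \ge\ k-\beta\,\E_\beta d-2\beta\omega\ \ge\ \frac k4 .
\]
Comparing with Step 4 gives $kt\le64\sigma L/\omega$.\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}[Instance optimality]\label{thm:main}
Let $U$ be regular with strong Slater constant $\rho$, and write $R:=\sqrt{1+r^2}$.
\begin{enumerate}
\item If $\kappa\sigma_\epsilon<\rho$ and $Z_\epsilon\subseteq rB$, then
\[
\frac{\lip s_\epsilon(U)}{6R}\ \le\ \frac{W(Z_\epsilon)}{\sigma_\epsilon}\ \le\ C\log^2n\cdot L_\epsilon(U).
\]
\item If the optimal solution set lies in the interior of $rB$, then for all sufficiently small $\epsilon$,
\[
\frac1{C\log^2n}\,\frac{W(Z_\epsilon)}{\sigma_\epsilon}\ \le\ L_\epsilon(U)\ \le\ CR^2\,\frac{W(Z_\epsilon)}{\sigma_\epsilon},
\]
and the Steiner rule satisfies the upper bound.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorems~\ref{thm:RS} and~\ref{thm:MP}, applied to $S-S$, give
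\[
W(S)\le C\sum_{k=1}^n\frac{\log(1+k)}{k}\,\Phi\le C\Phi\log^2n.
\]
By Lemmas~\ref{lem:diam}, \ref{lem:slice} and~\ref{lem:volume},
\[
W(Z_\epsilon)\le W(Z)\le2W(S)+2D\le C\sigma L\log^2n.
\]
Taking the infimum over rules proves the right inequality in part 1. The left one is \eqref{eq:pointwise}. Since $\sigma_\epsilon\to0$, part 2 follows from part 1 and Theorem~\ref{thm:upper}.
\end{proof}

\begin{remark}[Rates in $\epsilon$]
For a fixed regular problem, $L_\epsilon(U)$ has the order of $\diam(Z_\epsilon)/\epsilon$ as $\epsilon\to0$. So decisions suffer the rate $1/\epsilon$ of \citet{chanmar} exactly when the optimal solution is not unique. They have a bounded Lipschitz constant exactly when $\diam Z_\epsilon=O(\epsilon)$.
\end{remark}

\begin{remark}[Some logarithm is necessary]\label{rem:log}
Let $\xi'$ have independent coordinates with density $\cos^2(\pi t/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$, so the selection $\E\nabla h_A(\xi')$ satisfies \eqref{eq:steiner} with $\xi'$ in place of $\xi$ and an extra factor $\pi$. The proofs in Section~\ref{sec:upper} then go through with widths computed from $\xi'$. Now minimize $x_n$ subject to $x_n\ge0$ and $\sum_{i<n}|x_i|\le1$. Here $\wid_{Z_\epsilon}(\xi')\le2+\epsilon$, so $\sigma_\epsilon L_\epsilon(U)\le C$ for small $\epsilon$, while $W(Z_\epsilon)\ge\sqrt{\log n}/C$. Thus $\log^2n$ cannot be replaced by anything of smaller order than $\sqrt{\log n}$. We have not determined the best exponent.
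\end{remark}

\section{Curved problems and random costs}\label{sec:typical}

We now fix $U$ and let the cost vector vary. Throughout this section, $U$ has a strong Slater constant $\rho$, the feasible set $F:=F(U)$ lies in the interior of $rB$, and $R:=\sqrt{1+r^2}$. Then $U$ is regular for every $c\ne0$. We write $Z_\epsilon(c)$, $\sigma_\epsilon(c)$, $L_\epsilon(c)$ and $\lip s_\epsilon(c)$ for the quantities attached to $U$ and $c$. The negative of the optimal value is the convex function
\[
\psi(c):=h_F(-c).
\]

\subsection{Curved problems}

\begin{theorem}[No logarithmic loss at curved problems]\label{thm:curved}
Suppose that $\psi$ has a second-order Taylor expansion at $c\neq0$, with Hessian $H\ne0$. For all sufficiently small $\epsilon$,
\[
\sqrt{\epsilon\tr H}\ \le\ \sigma_\epsilon(c)\,L_\epsilon(c)\ \le\ CR^2\sqrt{\epsilon\tr H},
\]
and the Steiner rule satisfies the upper bound.
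\end{theorem}

\begin{proof}
We show that the approximate solution sets are asymptotically ellipsoids. We then inscribe a box and compare its edges with its diagonals, in the manner of \citet{enflo}. We use the notation of Section~\ref{sec:transform}.

\begin{enumerate}
\item \emph{Find the limit shape.} We have $x^*=-\nabla\psi(c)$. For $u\in\R^n$, Lagrangian duality gives
\[
\max_{x\in Z_\eta}\frac{\ip{-u}{x-x^*}}{\sqrt\eta}=\inf_{t>0}\frac{f_\eta(t)+1}{t},\qquad
f_\eta(t):=\frac{\psi(c+t\sqrt\eta\,u)-\psi(c)-t\sqrt\eta\,\ip{\nabla\psi(c)}u}{\eta}.
\]
As $\eta\to0$, $f_\eta(t)\to t^2\ip{Hu}u/2$ locally uniformly. Also $f_\eta(t)/t$ is non-negative and non-decreasing. So the infimum tends to $\sqrt{2\ip{Hu}u}$. Hence $(Z_\eta-x^*)/\sqrt\eta$ converges in the Hausdorff distance to $(2H)^{1/2}B$.

In particular $W(Z_\epsilon)^2/\epsilon\to8\tr H$, and Theorem~\ref{thm:upper} gives the upper bound. Moving points of $Z$ towards a fixed non-optimal point of $F$ shows that $d_H(S,Z)=O(\eta)$. Thus $(S-x^*)/\sqrt\eta$ has the same limit.

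\item \emph{Inscribe a box.} Let $P$ project onto the range of $H$, which we identify with $\R^k$ by an eigenbasis. Let $\mathcal E:=(2\eta H)^{1/2}B$, with semi-axes $\ell_1,\dots,\ell_k$, and put
\[
\ell:=\Big(\sum_i\ell_i^2\Big)^{1/2}=\sqrt{\kappa\epsilon\tr H}.
\]
For small $\epsilon$ we have $\kappa\sigma<\rho$ and
\begin{equation}\label{eq:ell}
\tfrac12\mathcal E\subseteq P(S-x^*)\subseteq P(Z-x^*)\subseteq2\mathcal E .
\end{equation}
For $\zeta\in\{-1,1\}^k$, the point $y_\zeta:=(\zeta_i\ell_i^2/(2\ell))_i$ lies in $\frac12\mathcal E$. So
\[
G_\zeta(q):=\frac{64}{\ell}\,\|P(q-x^*)-y_\zeta\|_1
\]
has minimum zero on $S$. Given an $\epsilon$-optimal rule $s$ on $\mathcal N_\epsilon(U)$ with Lipschitz constant $L$, put $T(\zeta):=P(s(V_{G_\zeta})-x^*)$.

\item \emph{Use accuracy.} We have $\ip\zeta{y_\zeta}=\ell/2$ and $h_{\mathcal E}(\zeta)=\ell$. Part 3 of Theorem~\ref{thm:transform} and \eqref{eq:ell} give
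\[
\ip\zeta{T(\zeta)}\ge\frac\ell2-\frac\ell8-\frac{48\,\ell}\kappa\ge\frac\ell4 .
\]

\item \emph{Use stability.} Flipping $\zeta_i$ changes $G_\zeta$ by at most $64\ell_i^2/\ell^2$, and hence changes $T$ by at most $64\sigma L\ell_i^2/\ell^2$. The average of $\zeta_iT_i(\zeta)$ over $\zeta$ is therefore at most $32\sigma L\ell_i^2/\ell^2$. Summing over $i$ gives $32\sigma L\ge\ell/4$. Thus $\sigma L\ge\ell/128\ge\sqrt{\epsilon\tr H}$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Random costs}

If $F$ is a polytope, then $H=0$ almost everywhere. The instability is then concentrated on the rare costs that nearly tie two vertices. The next lemma accounts for both sources of instability at once. Related integral upper bounds on the size of subdifferentials appear in \citet{carlier}.

\begin{lemma}[Widths along a line of costs]\label{lem:line}
For $c,u\in\R^n$, let $f(t):=\psi(c+tu)$ and $\lambda_\epsilon(t):=\wid_{Z_\epsilon(c+tu)}(u)$. Then
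\[
\int_\R\lambda_\epsilon(t)^2\,dt\le8\epsilon\wid_F(u).
\]
Moreover, for every bounded open interval $I$, with $f''$ regarded as a measure,
\[
\liminf_{\epsilon\to0}\frac1\epsilon\int_I\lambda_\epsilon(t)^2\,dt\ge4f''(I).
\]
\end{lemma}

\begin{proof}
For $p$ in the interval $\Pi:=\{\ip{-u}x:x\in F\}$, define
\[
\Delta_p(t):=f(t)-\max\{\ip{-c-tu}x:\ x\in F,\ \ip{-u}x=p\}.
\]
This is a non-negative convex function of $t$, with derivative $f'(t)-p$ wherever $f$ is differentiable. At such $t$, the set $\{p:\Delta_p(t)\le\epsilon\}$ is an interval of length $\lambda_\epsilon(t)$ that contains $f'(t)$. Hence
\[
\frac{\lambda_\epsilon(t)^2}4\ \le\ \int_\Pi|\Delta_p'(t)|\,\mathbf 1\{\Delta_p(t)\le\epsilon\}\,dp\ \le\ \frac{\lambda_\epsilon(t)^2}2 .
\]
For fixed $p$, convexity shows that the integral of the integrand over $t\in\R$ is at most $2\epsilon$. This proves the first claim.

Let $I=(t_0,t_1)$ and $f'(t_0+)<p<f'(t_1-)$. Then $\Delta_p$ vanishes somewhere in $I$ and is positive at both endpoints. So for small $\epsilon$ the integral over $t\in I$ equals $2\epsilon$. Fatou's lemma in $p$ gives the second claim.
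\end{proof}

\begin{theorem}[Mean-square law]\label{thm:mean}
Let $U$ satisfy the strong Slater condition, let $F=F(U)$ lie in the interior of $rB$, and let $c$ be standard Gaussian. Then for every $\epsilon>0$,
\begin{equation}\label{eq:meanup}
\frac1\epsilon\,\E\big[\big(\sigma_\epsilon(c)\lip s_\epsilon(c)\big)^2\big]\ \le\ CR^2\,w(F),
\end{equation}
whereas
\begin{equation}\label{eq:meanlow}
\liminf_{\epsilon\to0}\ \frac1\epsilon\,\E\big[\big(\sigma_\epsilon(c)L_\epsilon(c)\big)^2\big]\ \ge\ \frac{w(F)}C .
\end{equation}
\end{theorem}

All the bounds in the proof are Borel functions of $c$. The expectations in \eqref{eq:meanup} and \eqref{eq:meanlow} may therefore be read as upper and lower integrals, respectively.

\begin{proof}
Step 1 proves \eqref{eq:meanup}. The remaining steps prove \eqref{eq:meanlow}, by writing $w(F)$ as an integral of the Laplacian of $\psi$ and treating its two parts separately.

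\begin{enumerate}
\item \emph{Average the widths.} Let $\xi$ be independent of $c$. For $|\theta|\le\pi/4$, put
\[
c_\theta:=c\cos\theta+\xi\sin\theta,\qquad\xi_\theta:=\xi\cos\theta-c\sin\theta.
\]
The pair $(c_\theta,\xi_\theta)$ has the law of $(c,\xi)$. Let $A:=Z_\epsilon(c_\theta)$ and $t:=\tan\theta$. We have
\[
A\subseteq Z_{\sqrt2\epsilon}(c+t\xi),\qquad \xi_\theta=\frac{\xi-c_\theta\sin\theta}{\cos\theta},\qquad \wid_A(c_\theta)\le\min\{\epsilon,\wid_F(c_\theta)\}.
\]
Therefore
\[
\wid_A(\xi_\theta)^2\le4\wid_{Z_{\sqrt2\epsilon}(c+t\xi)}(\xi)^2+4\epsilon\wid_F(c_\theta).
\]
Average over $\theta$, using $d\theta\le dt$ and Lemma~\ref{lem:line} with $u=\xi$, and take expectations. This gives $\E\,W(Z_\epsilon(c))^2\le C\epsilon\,w(F)$. Together with \eqref{eq:pointwise}, it proves \eqref{eq:meanup}.

\item \emph{Split the mean width.} Let $\phi$ be the standard Gaussian density. Since $\psi$ is Lipschitz and positively homogeneous, integration by parts and Theorem~\ref{thm:AA} give
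\begin{equation}\label{eq:split}
w(F)=\E\ip c{\nabla\psi(c)}=\E\tr H(c)+\int\phi\,dm .
\end{equation}
Let $\Lambda$ denote the left side of \eqref{eq:meanlow}.

\item \emph{Bound the absolutely continuous part.} The lower bound of Theorem~\ref{thm:curved} holds whenever $H(c)\neq0$, $\kappa\sigma_\epsilon(c)<\rho$ and \eqref{eq:ell} is satisfied. These are Borel conditions. For almost every $c$ with $H(c)\ne0$, they hold for all small $\epsilon$. By Fatou's lemma, $\Lambda\ge\E\tr H(c)$.

\item \emph{Bound the singular part.} Partition the unit sphere into finitely many small Borel pieces, take their preimages under $e(\cdot)$, and use the inner regularity of $m$. We obtain finitely many disjoint compact sets $A_j\subseteq\R^n\setminus\{0\}$ and unit vectors $u_j$ such that
\[
\ip{e(c)}{u_j}^2\ge\tfrac12\ \text{ on }A_j,\qquad\sum_j\int_{A_j}\phi\,dm\ge\tfrac12\int\phi\,dm.
\]
Choose disjoint bounded open sets $O_j\supseteq A_j$ whose closures avoid $0$.

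On each line parallel to $u_j$, the strict superlevel sets of $\phi\mathbf 1_{O_j}$ are countable unions of disjoint bounded open intervals. Apply Lemma~\ref{lem:line} to these intervals, and integrate over levels and lines using Fatou's lemma. The measures $f''$ on the lines integrate to the distributional derivative $\partial_{u_j}^2\psi$. Thus
\[
\liminf_{\epsilon\to0}\frac1\epsilon\int_{O_j}\big(\diam Z_\epsilon(c)\big)^2\phi(c)\,dc\ \ge\ 4\int_{O_j}\phi\;d(\partial^2_{u_j}\psi)\ \ge\ 2\int_{A_j}\phi\,dm .
\]
By part 3 of Lemma~\ref{lem:margin}, $\kappa\sigma_\epsilon(c)<\rho$ holds on all the $O_j$ once $\epsilon$ is small. Lemma~\ref{lem:diam} then gives $\diam Z_\epsilon(c)\le2\kappa\,\sigma_\epsilon(c)L_\epsilon(c)$ there. Summing over $j$, we get $4\kappa^2\Lambda\ge\int\phi\,dm$.

\item \emph{Combine the bounds.} By \eqref{eq:split} and Steps 3 and 4, $w(F)\le(1+4\kappa^2)\Lambda$.\qedhere
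\end{enumerate}
\end{proof}

\section{Conclusion}

For a regular robust linear problem under general convex perturbations of its uncertainty set, and for small $\epsilon$, the ratio $W(Z_\epsilon)/\sigma_\epsilon$ serves as a condition number for decisions. No $\epsilon$-optimal rule, even one designed for the problem, has a Lipschitz constant on $\mathcal N_\epsilon(U)$ that is smaller by more than a factor $O(\log^2n)$. The Steiner rule attains the ratio up to a factor that depends only on the size of the solutions. For bounded feasible sets, the logarithm is absent at curved problems, and it is absent in mean square over Gaussian costs as $\epsilon\to0$. We leave open the exact power of the logarithm, the corresponding lower bounds for constraint-wise perturbations, and whether one rule can be nearly optimal at all problems when decisions are compared in a non-Euclidean norm.

\end{document}
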